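\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rt}{\operatorname{rt}}
\newcommand{\HK}{\operatorname{HK}}
\newcommand{\W}{\mathcal W}
\newcommand{\Cyc}{\mathcal C}

\title{Tree Doubling with One-Way Streets:\\ A 2-Approximation for ATSP Parameterized by Disjoint One-Way Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree doubling is a 2-approximation for symmetric metric TSP. We reach the same ratio for ATSP on a directed network $N$ in time $\nu!\cdot|N|^{O(1)}$. Here $\nu$ is the largest number of vertex-disjoint cycles of $N$ that each contain a \emph{one-way edge}, that is, an edge shorter than the way back. Neither the number of one-way edges nor their degree of asymmetry is restricted. Behrendt et al.\ obtained the ratios 2.5 and 3 for two parameters of the distance matrix. Both of their parameters can be linear in the number of cities when $\nu=1$, and $\nu$ never exceeds the first one if all vertices of $N$ are cities. Our algorithm replaces the spanning tree by a common base of two matroids. It then joins the resulting components by paths that are partly paid for by the doubled edges they make redundant. We also obtain a 2-additive lossy kernel with at most $\nu+1$ cities, a bound of 2 on the Held--Karp integrality ratio when one city meets all cycles through one-way edges, and a parameterized $(1+\beta)$-approximation that disregards asymmetries up to a factor $\beta\ge1$.
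\end{abstract}

\section{Introduction}
In the metric traveling salesman problem we look for a cheapest round trip through $n$ cities whose distances obey the triangle inequality. For symmetric distances (TSP), doubling a minimum spanning tree gives the ratio~2, and the algorithm of Christofides~\cite{Chr} gives~$\frac32$, a bound since improved by a tiny amount~\cite{KKO}. For asymmetric distances (ATSP), the first constant ratio is due to Svensson, Tarnawski and V\'egh~\cite{STV}. After a series of improvements the ratio stands at about $12.26$~\cite{Vyg,HY}. In this paper we identify a measure of asymmetry for which the guarantee of tree doubling survives without any loss, in fixed-parameter time.

\subsection{Motivation}
Behrendt, Casel, Friedrich, Lagodzinski, L\"oser and Wilhelm~\cite{BCF} proposed to charge asymmetry to the runtime in order to keep the ratio small. They give a 2.5-approximation parameterized by the size $z$ of a minimum vertex cover of the asymmetric pairs of cities. They also give a 3-approximation parameterized by the number $k$ of one-way edges in a given minimum spanning arborescence. Two obstacles remain.

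The first concerns the parameters. Asymmetry originates in a road network, but $z$ and $k$ are read off the table of distances. A single one-way street can make $z$ linear in~$n$, and a single one-way ring road does the same to both $z$ and~$k$. To handle such instances, an algorithm has to deal with tours that use an unbounded number of one-way edges, far too many to guess.

The second concerns the ratios. Both algorithms of~\cite{BCF} solve a symmetric part and a small asymmetric part and add the two costs. This turns $\frac32$ into~2.5 and 2 into~3. Behrendt et al.\ point out that a ratio of~2 for their tree doubling calls for a link between the cost inside the components and the cost of the tour that joins them.

We overcome both obstacles by counting cycles. A one-way edge only matters to a round trip as part of a cycle, and it turns out that such cycles are easy to handle as long as few of them are disjoint. As an example, take any number of districts with two-way streets, and link them by any number of one-way streets in an acyclic pattern. Then add a few hubs, with arbitrary edges to and from everything else. Every cycle through a one-way street meets a hub, so our parameter is at most the number of hubs.

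\subsection{Related Work}
The closest earlier work is~\cite{BCF}. Mart\'inez Mori and Samaranayake~\cite{MMS} measure asymmetry by the largest factor between the two directions of a distance, which then enters the ratio. Bla\v{z}ej et al.~\cite{Bla} study exact parameterized algorithms for TSP on directed networks. The idea of computing a cycle cover and joining its cycles through representatives is used by Frieze, Galbiati and Maffioli~\cite{FGM}. For arc routing, van Bevern, Komusiewicz and Sorge~\cite{BKS} treat the number of components to be joined as a parameter.

If an optimal tour uses only a constant number of asymmetric edges, they can be guessed. What remains is a symmetric problem with a constant number of paths, which can be approximated almost as well as TSP~\cite{TVZ,TV}. Ratios below~2 are therefore available in polynomial time for each fixed~$z$. This approach does not extend to our parameter. For symmetric problems with many prescribed paths, B\"ohm et al.~\cite{BFMS} and Alimi and Ruderer~\cite{AR} sample paths from a linear program and bound the forest needed to attach the remaining cities. We also weigh paths against such a forest, but we choose them greedily and among asymmetric edges.

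Matroid intersection has been used to find forests that contain prescribed numbers of paths, for symmetric routing by Bae and Rathinam~\cite{BR} and for network design by Arkin and Hassin~\cite{AH}. Zhao and Xiao~\cite{ZX} use matroid parity in a symmetric routing problem to find cycles with attached trees, and double only the trees. Our skeletons adapt this kind of construction to one-way edges. The diminishing returns of branching costs in Lemma~\ref{lem:dim} are known from discrete convexity~\cite{Tak}. The summation in Lemma~\ref{lem:greedy} follows the locally greedy analysis of Fisher, Nemhauser and Wolsey~\cite{FNW}; see~\cite{NET} for a version with linear costs.

\subsection{Our Results}
Let $\nu$ be the largest number of vertex-disjoint cycles in the input network $N$ that each contain a one-way edge. Our main result, Theorem~\ref{thm:main}, is a deterministic 2-approximation for ATSP with runtime $\nu!\cdot|N|^{O(1)}$. The algorithm needs neither the value of $\nu$ nor a set of hubs. A distance matrix can serve as its own network, and then $\nu\le z$. Since $\nu$ is at most the number of vertices, a polynomial dependence on $\nu$ would give a polynomial 2-approximation for all of ATSP.

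Section~\ref{sec:skeleton} introduces the structure that replaces the minimum spanning tree. On its own it gives a 2-additive lossy kernel with at most $\nu+1$ cities. It also bounds the Held--Karp integrality ratio by~2 when one city meets all cycles through one-way edges. Section~\ref{sec:doubling} removes the additive loss of the kernel and proves the main result. Section~\ref{sec:beta} gives the ratio $1+\beta$ for a parameter $\nu_\beta\le\nu$ that ignores asymmetries up to a factor $\beta\ge1$. Section~\ref{sec:compare} compares the parameters. In particular, $\nu$ and $k$ are incomparable, so we make no claim about the parameter~$k$. Proofs not given in the text are in Appendix~\ref{app}.

\section{Preliminaries}
A \emph{network} $N$ is a strongly connected directed graph with non-negative rational edge lengths $\ell$ and a set $V\subseteq V[N]$ of $n\ge2$ \emph{cities}. We write $|N|$ for its encoding length and $\dist$ for its shortest path distances. The associated ATSP instance is the complete directed graph $G=(V,E,c)$ with $c(u,v)=\dist(u,v)$. Every metric ATSP instance arises in this way, with $N=G$.

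Paths and cycles are directed and repeat no vertex. A \emph{tour} is a cycle of $G$ through all cities, and $c^*(G)$ is the minimum cost of a tour. For a subgraph or a family of subgraphs $F$, we write $V[F]$ for its vertices and $c(F)$ for its total cost. A multigraph is \emph{Eulerian} if indegree and outdegree agree at each vertex. A connected Eulerian multigraph in $N$ that contains all cities can be shortcut to a tour of no larger cost.

\begin{definition}
An edge $(a,b)$ of $N$ is \emph{one-way} if $\dist(b,a)>\ell(a,b)$. A \emph{one-way cycle} is a cycle of $N$ that contains at least one one-way edge. We denote by $\nu$ the maximum number of pairwise vertex-disjoint one-way cycles.
\end{definition}

An edge with an opposite edge of the same length is never one-way. Applied to $G$, the definition makes $(u,v)$ one-way if $c(v,u)>c(u,v)$, as in~\cite{BCF}. For each edge of $G$ we fix a corresponding shortest path in $N$ and call it its \emph{route}.

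\begin{lemma}\label{lem:route}
The route of a one-way edge of $G$ contains a one-way edge of $N$.
\end{lemma}

Let $Y$ be a non-empty set of vertices of a directed multigraph. A \emph{$Y$-branching} is an edge set without cycles in which no edge enters a vertex of $Y$ and exactly one edge enters each other vertex. Thus every vertex is reachable from~$Y$. We use two theorems of Edmonds; see~\cite[Chapters 41 and 53]{Sch}.

\begin{theorem}[Matroid intersection]\label{thm:mi}
Given two matroids on the same ground set with polynomial independence tests, one can in polynomial time find a common base of minimum cost or decide that there is none. The intersection of the two base polytopes is the convex hull of the common bases.
\end{theorem}

\begin{theorem}[Disjoint branchings]\label{thm:db}
Let $Y_1,Y_2$ be non-empty vertex sets of a directed multigraph. There are a $Y_1$-branching and a $Y_2$-branching without common edges if and only if every non-empty vertex set $S$ is entered by at least $|\{i\in\{1,2\}: S\cap Y_i=\emptyset\}|$ edges.
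\end{theorem}

The \emph{Held--Karp bound} $\HK(G)\le c^*(G)$ is the minimum of $\sum_e c(e)x_e$ over all $x\in\mathbb R_{\ge0}^E$ that give each city indegree and outdegree~1 and place total value at most $|S|-1$ on the edges inside each non-empty set $S\subsetneq V$.

\section{Generalized Spanning Trees}\label{sec:skeleton}
There are two classical lower bounds for ATSP, with opposite defects. A minimum spanning arborescence is connected, but its one-way edges cannot be doubled cheaply. A minimum cycle cover needs no doubling, but it may have $n/2$ components even in a symmetric instance. We combine the two by asking that every chosen one-way edge lies on a cycle and that every cycle contains a one-way edge. The first condition makes doubling affordable, and the second ties the number of components to~$\nu$.

Since we need the construction twice, we state it abstractly. In a \emph{marked graph}, which may have loops and parallel edges, each edge has a cost and is either \emph{marked} or \emph{plain}. Loops are always marked and count as cycles.

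\begin{definition}
A \emph{skeleton} of a marked graph is a pair $(\W,H)$, where $\W$ is a non-empty family of vertex-disjoint cycles that each contain a marked edge, and $H$ is a $V[\W]$-branching of plain edges. Its cost is $c(\W)+c(H)$.
\end{definition}

A skeleton has exactly one edge entering each vertex, which is a partition matroid constraint. To express the other conditions, we detach the head of every marked edge and attach it to one new vertex~$\omega$. The skeleton then becomes an undirected spanning tree. These two properties characterize skeletons, so Theorem~\ref{thm:mi} applies.

\begin{lemma}\label{lem:skeleton}
If a marked graph has a skeleton, one of minimum cost can be computed in polynomial time.
\end{lemma}

We mark the one-way edges of $G$, choose a city $r$, and add a marked loop of cost~0 at~$r$. Call the result $G^+$. From now on, $(\W,H)$ is a fixed minimum skeleton of $G^+$, with cost $\sigma$, and $X=V[\W]$. A tour that contains a marked edge is itself a skeleton. A tour without marked edges becomes one if its edge into $r$ is replaced by the loop. Hence a skeleton exists and $\sigma\le c^*(G)$. The same argument works for fractional tours.

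\begin{lemma}\label{lem:hk}
We have $\sigma\le\HK(G)$.
\end{lemma}

The family $\W$ may have many cycles, since cycles that are disjoint in $G$ can share vertices of the network. We therefore replace every edge of $\W$ by its route, where the route of the loop is the single vertex~$r$. The connected components of the resulting Eulerian multigraph are called \emph{islands}. By Lemma~\ref{lem:route}, every island, except possibly one that consists of $r$ alone, contains a one-way edge of~$N$. As the island is Eulerian, it contains a cycle through this edge. Islands are vertex-disjoint, which proves the following.

\begin{lemma}\label{lem:islands}
There are at most $\nu+1$ islands.
\end{lemma}

From each island we pick one city of $X$ as its \emph{terminal}, and we let $T$ be the set of terminals. Now add to the islands the routes of both directions of every edge of~$H$. These edges are plain, so the total cost is at most $c(\W)+2c(H)\le2\sigma$. The multigraph is Eulerian and connects every city to a terminal, so any tour of $G[T]$ completes it. By shortcutting, $c^*(G[T])\le c^*(G)$. We obtain a linear 2-additive lossy kernelization in the sense of~\cite{BCF}.

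\begin{theorem}\label{thm:kernel}
Given a network, one can compute in polynomial time a set $T$ of at most $\nu+1$ cities such that any $\gamma$-approximate tour of $G[T]$ can be turned in polynomial time into a $(\gamma+2)$-approximate tour of $G$.
\end{theorem}

Solving the kernel by dynamic programming~\cite{HK} gives the ratio~3 in time $(2^\nu+1)\cdot|N|^{O(1)}$. If $r$ lies on every one-way cycle, then every island contains~$r$. There is then only one island and nothing has to be joined.

\begin{corollary}\label{cor:hub}
If some city lies on every one-way cycle of $N$, a tour of cost at most $2\HK(G)$ can be computed in polynomial time.
\end{corollary}

Here we simply try every city as~$r$. For unrestricted instances the integrality ratio is known to be at least~2~\cite{CGK}.

\section{Generalized Tree Doubling without Additive Loss}\label{sec:doubling}
The kernel pays for the round trip through the terminals on top of the doubled skeleton. This ignores a saving: a city on that round trip no longer needs to be attached by a doubled edge. We now choose the round trip with this saving in mind.

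For $X\subseteq Y\subseteq V$, let $b(Y)$ be the minimum cost of a $Y$-branching of plain edges of~$G$. Deleting the edges that enter new roots shows that $b$ is finite and non-increasing. We have $b(V)=0$, and the minimality of the skeleton gives
\begin{equation}\label{eq:sigma}
\sigma=c(\W)+b(X).
\end{equation}
The \emph{gain} of a set $A\subseteq V$ with respect to $Y$ is $g(A\mid Y)=b(Y)-b(Y\cup A)$. Gains can only shrink as more cities are reached.

\begin{lemma}\label{lem:dim}
For $X\subseteq Y\subseteq Z\subseteq V$ and $A\subseteq V$ we have $g(A\mid Z)\le g(A\mid Y)$.
\end{lemma}

Between two terminals we want a path that minimizes cost minus gain. A second skeleton computation solves a relaxation of this problem, in which stray cycles with marked edges may accompany the path. Such cycles would create new components. However, they cannot gain more than they cost, since otherwise they would already have improved the first skeleton. They can thus be discarded, and the relaxation is exact.

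\begin{lemma}\label{lem:path}
Given $X\subseteq Y\subseteq V$ and distinct $s,t\in X$, one can compute in polynomial time a path $P$ from $s$ to $t$ in $G$ that minimizes $c(P)+b(Y\cup V[P])$.
\end{lemma}

We guess the cyclic order $t_1,\dots,t_m$ in which an optimal tour visits the terminals, and put $t_{m+1}=t_1$. Starting with $X_0=X$, we let $P_i$ be the path of Lemma~\ref{lem:path} from $t_i$ to $t_{i+1}$ for $Y=X_{i-1}$, and set $X_i=X_{i-1}\cup V[P_i]$. A greedy choice of this kind is only guaranteed to secure half of the gain of the optimal tour. But every unit of gain saves two units of cost, because the branching is doubled. The two factors cancel.

\begin{lemma}\label{lem:greedy}
If $m\ge2$ and an optimal tour visits the terminals in the cyclic order $t_1,\dots,t_m$, then
\[
\sum_{i=1}^m c(P_i)+2\,b(X_m)\le c^*(G)+b(X).
\]
\end{lemma}

Adding $c(\W)$ to both sides and using~\eqref{eq:sigma} bounds the whole solution by $c^*(G)+\sigma$. Algorithm~\ref{alg} collects the steps.

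\begin{algorithm}[ht]
\caption{Tree doubling with one-way edges}\label{alg}
\DontPrintSemicolon
$(\W,H)\gets$ a minimum skeleton of $G^+$, and $X\gets V[\W]$\;
$T\gets$ one city of $X$ from each island, and $m\gets|T|$\;
\ForEach{cyclic order $t_1,\dots,t_m,t_{m+1}=t_1$ of $T$}{
  $Y\gets X$, and $R\gets\emptyset$\;
  \If{$m\ge2$}{
    \For{$i=1,\dots,m$}{
      $P_i\gets$ a path from $t_i$ to $t_{i+1}$ minimizing $c(P_i)+b(Y\cup V[P_i])$\;
      add the edges of $P_i$ to the multiset $R$ and its vertices to $Y$\;
    }
  }
  $B\gets$ a minimum $Y$-branching of plain edges\label{line:B}\;
  combine the routes of $\W$, of $R$ and of both directions of $B$, and shortcut them to a tour\;
}
\Return the cheapest tour found\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Given a network $N$ with at most $\nu$ vertex-disjoint one-way cycles, Algorithm~\ref{alg} computes in time $\nu!\cdot|N|^{O(1)}$ a tour of cost at most
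\[
c^*(G)+\HK(G)\le 2\,c^*(G).
\]
\end{theorem}

For $\nu=0$ the instance is symmetric, $\W$ is the loop at $r$, and $H$ is a minimum spanning tree. The algorithm is then ordinary tree doubling, for which the ratio~2 is asymptotically tight.

\section{Trading Approximation Quality for a Smaller Parameter}\label{sec:beta}
So far a slight difference between two directions counts as much as a real one-way street. Following~\cite{BCF,MMS}, we now tolerate differences up to a rational factor $\beta\ge1$. We can also disregard an edge whose ends are linked by a chain of short round trips, however long the chain is.

Write $\rt(u,v)=c(u,v)+c(v,u)$. Two cities are \emph{$\theta$-linked} if they are the ends of a sequence of cities in which consecutive members have $\rt$-distance at most~$\theta$. An edge $(a,b)$ of $N$ is \emph{$\beta$-harmless} if
\begin{enumerate}
\item[(i)] $\dist(b,a)\le\beta\,\ell(a,b)$, or
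\item[(ii)] $a$ and $b$ are cities and are $(1+\beta)\ell(a,b)$-linked.
\end{enumerate}
Let $\nu_\beta$ be the maximum number of vertex-disjoint cycles of $N$ that each contain an edge that is not $\beta$-harmless. Then $\nu_\beta\le\nu_1\le\nu$.

The algorithm changes in two places. An edge $(u,v)$ of $G$ is now plain if $u$ and $v$ are $(1+\beta)c(u,v)$-linked, and marked otherwise. In line~\ref{line:B} we take for $B$ an undirected spanning forest of minimum $\rt$-weight in which each tree contains exactly one vertex of~$Y$. Traversing this forest in both directions costs at most $(1+\beta)b(Y)$, which leads to the following.

\begin{theorem}\label{thm:beta}
For every fixed rational $\beta\ge1$, a $(1+\beta)$-approximate tour for a given network $N$ can be computed in time $\nu_\beta!\cdot|N|^{O(1)}$.
\end{theorem}

In particular, the ratio~2 already holds for the parameter $\nu_1$. For comparison, \cite{BCF} gives the ratio $\frac74+\frac34\beta$ for the size $z_\beta$ of a vertex cover of the pairs whose two directions differ by more than a factor~$\beta$. For $N=G$ we have $\nu_\beta\le z_\beta$, and $1+\beta$ is the smaller ratio for $\beta<3$.

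\section{Comparison of the Parameters}\label{sec:compare}
Recall that $z$ and $k$ refer to the instance $G$, whereas $\nu$ refers to the network. The following statement supports the claims made in the introduction.

\begin{proposition}\label{prop:compare}\leavevmode
\begin{enumerate}
\item[(a)] If all vertices of $N$ are cities, then $\nu\le z$.
\item[(b)] Suppose that after deleting $f$ vertices from $N$, every edge inside a strongly connected component has an opposite edge of the same length. Then $\nu\le f$.
\item[(c)] For every even $n\ge4$ there is a network with a single one-way edge and $z\ge n/2-1$.
\item[(d)] For every $n\ge3$ there is a network with $\nu=1$, $z\ge\lfloor n/2\rfloor$ and $k=n-1$.
\item[(e)] For every $n$ divisible by~3 there is a network with $\nu\ge n/3$ and $\nu_1=0$ that has a minimum spanning arborescence with $k=0$.
\end{enumerate}
\end{proposition}

Two questions remain open. We do not know whether $\nu!$ can be replaced by $2^{O(\nu)}$ at the ratio~2. Dynamic programming over subsets of terminals does not apply directly, because the value of a path depends on the paths chosen before it. We also do not know whether the ratio $\frac32$ of Christofides can be reached for the parameter~$\nu$.

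\appendix
\section{Deferred Proofs}\label{app}
The proofs of Lemmas~\ref{lem:hk}, \ref{lem:dim}, \ref{lem:path} and~\ref{lem:greedy} do not depend on which edges of $G$ are marked. We use this for Theorem~\ref{thm:beta}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:route}}]
Suppose that the route $Q$ of $(u,v)$ contains no one-way edge. Then
\[
c(v,u)\le\sum_{(a,b)\in Q}\dist(b,a)\le\sum_{(a,b)\in Q}\ell(a,b)=c(u,v),
\]
so $(u,v)$ is not one-way.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:skeleton}}]
Let $U$ be the vertex set. Form an undirected multigraph $\Gamma$ on $U\cup\{\omega\}$ with one edge for each edge of the marked graph: a plain edge $(u,v)$ becomes $\{u,v\}$, and a marked edge $(u,v)$ becomes $\{u,\omega\}$. We claim that $F$ is the edge set of a skeleton if and only if
\begin{enumerate}
\item[(1)] every vertex of $U$ is the head of exactly one edge of $F$, and
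\item[(2)] $F$ forms a spanning tree of $\Gamma$.
\end{enumerate}
Once such a set exists, (1) describes the bases of a partition matroid and (2) the bases of a graphic matroid. So the claim and Theorem~\ref{thm:mi} prove the lemma.

A skeleton satisfies (1) and therefore has $|U|$ edges. Its branching connects every vertex to one of its cycles by plain edges. Following that cycle forward along plain edges, we reach the tail of a marked edge, which is adjacent to $\omega$ in~$\Gamma$. Thus $|U|$ edges connect the $|U|+1$ vertices of $\Gamma$, and (2) holds.

Conversely, let $F$ satisfy (1) and (2). By (2), the plain edges of $F$ form a forest on $U$, and each of its trees $K$ contains the tail of exactly one marked edge of~$F$. Call this tail $v_K$. By (1), exactly $|V[K]|$ edges of $F$ have their head in~$K$. The plain ones among them are the $|V[K]|-1$ edges of $K$, so exactly one is marked. Call its head $u_K$. Within $K$, the vertex $u_K$ has indegree~0 and all others have indegree~1. Hence $K$ is an arborescence rooted at $u_K$ and contains a path from $u_K$ to $v_K$, possibly without edges.

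Every marked edge of $F$ leads from the end of one of these paths to the start of one of them, and each end and each start is used once. The paths and the marked edges therefore form vertex-disjoint cycles, each with a marked edge. The remaining edges of $F$ are plain, contain no cycle, and enter exactly the vertices outside these cycles. They form the required branching.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hk}}]
Let $x$ attain $\HK(G)$, and let $\mu$ be its total value on marked edges. If $\mu\ge1$, let $x'$ equal $x$, with value~0 on the loop. If $\mu<1$, the plain edges entering $r$ carry at least $1-\mu$. We then obtain $x'$ by moving a total of $1-\mu$ from these edges to the loop. In both cases $x'$ costs at most $\HK(G)$, gives every city indegree~1, has total value $n$, and has value at least~1 on marked edges.

We show that $x'$ lies in the spanning tree polytope of the multigraph $\Gamma$ from the previous proof. Since its total value is $n$, it suffices to check the following for each non-empty $S\subseteq V$.

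First, the plain edges inside $S$ must carry at most $|S|-1$. For $S\ne V$ this follows from the constraints on~$x$. For $S=V$ it holds because the marked edges carry at least~1.

Second, the plain edges inside $S$ and the marked edges with tail in $S$ must together carry at most $|S|$. If $\mu\ge1$, this holds because all outdegrees are~1. If $\mu<1$, it follows from the first bound, since all marked edges together carry exactly~1.

So $x'$ lies in both base polytopes. By Theorem~\ref{thm:mi} it is a convex combination of skeletons, and one of them costs at most $\HK(G)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dim}}]
The claim is equivalent to
\[
b(Z)+b(Y\cup A)\le b(Y)+b(Z\cup A).
\]
Take a minimum $Y$-branching and a minimum $(Z\cup A)$-branching of plain edges. Let $D$ be their union as a multigraph, in which common edges appear twice. Consider a non-empty set $S\subseteq V$. If $S$ misses at least one of $Z$ and $Y\cup A$, it misses $Y$, so the first branching enters it. If it misses both, it also misses $Z\cup A$, so the second branching enters it as well. By Theorem~\ref{thm:db}, $D$ contains a $Z$-branching and a $(Y\cup A)$-branching that are edge-disjoint. Their total cost is at most $c(D)$.
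\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:path}}]
We build a marked graph $D$ from $G[V\setminus Y]$, keeping costs and marks, by adding two vertices $p$ and~$q$.
\begin{itemize}
\item The vertex $p$ stands for the two ends of the path. It has a marked loop of cost $c(s,t)$. For each $v\in V\setminus Y$ there are marked edges $(p,v)$ of cost $c(s,v)$ and $(v,p)$ of cost $c(v,t)$.
\item The vertex $q$ stands for the roots in $Y$. It has a marked loop of cost~0. For each plain edge $(y,v)$ of $G$ with $y\in Y$ and $v\notin Y$ there is a plain edge $(q,v)$ of the same cost.
\end{itemize}
No plain edge enters $p$ or $q$, so both lie on cycles in every skeleton of~$D$. The cycle through $q$ is its loop. The cycle through $p$ corresponds to a path $P$ from $s$ to $t$ of the same cost, with inner vertices in $V\setminus Y$. The other cycles form a possibly empty family $\Cyc$ of disjoint cycles in $V\setminus(Y\cup V[P])$, each with a marked edge. The branching corresponds to a $(Y\cup V[P]\cup V[\Cyc])$-branching of plain edges of~$G$. Conversely, any such path, family and branching give a skeleton of~$D$. By Lemma~\ref{lem:skeleton} we can thus find a pair $(P,\Cyc)$ of this form that minimizes
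\[
\Phi(P,\Cyc)=c(P)+c(\Cyc)+b(Y\cup V[P]\cup V[\Cyc]).
\]

We return $P$. The cycles of $\Cyc$ avoid $X\subseteq Y$, so $\W\cup\Cyc$ with a minimum branching is a skeleton of $G^+$. By~\eqref{eq:sigma} and the minimality of $\sigma$, we have $c(\Cyc)+b(X\cup V[\Cyc])\ge b(X)$. Together with Lemma~\ref{lem:dim} this gives
\[
c(\Cyc)\ge g(V[\Cyc]\mid X)\ge g(V[\Cyc]\mid Y\cup V[P]),
\]
and hence $c(P)+b(Y\cup V[P])\le\Phi(P,\Cyc)$.

Now let $Q$ be any path from $s$ to $t$ in $G$. Skipping its inner vertices in $Y$ gives a path $Q'$ with $c(Q')\le c(Q)$ and $Y\cup V[Q']=Y\cup V[Q]$. Therefore
\[
c(P)+b(Y\cup V[P])\le\Phi(P,\Cyc)\le\Phi(Q',\emptyset)\le c(Q)+b(Y\cup V[Q]).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:greedy}}]
The terminals split the optimal tour into paths $O_1,\dots,O_m$, where $O_i$ leads from $t_i$ to $t_{i+1}$. By the choice of $P_i$,
\[
c(P_i)+b(X_i)\le c(O_i)+b(X_{i-1}\cup V[O_i])=c(O_i)+b(X_{i-1})-g(V[O_i]\mid X_{i-1}).
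\]
Summing over $i$ yields
\begin{equation}\label{eq:sum}
\sum_{i=1}^m c(P_i)+b(X_m)\le c^*(G)+b(X)-\sum_{i=1}^m g(V[O_i]\mid X_{i-1}).
\end{equation}
Let $Z_0=X_m$ and $Z_i=Z_{i-1}\cup V[O_i]$. Then $X_{i-1}\subseteq Z_{i-1}$ and $Z_m=V$. By Lemma~\ref{lem:dim},
\[
\sum_{i=1}^m g(V[O_i]\mid X_{i-1})\ge\sum_{i=1}^m g(V[O_i]\mid Z_{i-1})=b(X_m)-b(V)=b(X_m).
\]
Inserting this into~\eqref{eq:sum} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
In each iteration, the routes form a union of closed walks, so the multigraph is Eulerian. It contains all islands. If there are several, $R$ joins them through their terminals. Thus all cities of the final set $Y=X\cup V[R]$ lie in one component, and $B$ attaches the other cities. Every iteration therefore produces a tour. As the edges of $B$ are not one-way, this tour costs at most $c(\W)+c(R)+2b(Y)$.

We claim that some iteration satisfies
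\begin{equation}\label{eq:final}
c(\W)+c(R)+2b(Y)\le c^*(G)+\sigma.
\end{equation}
If $m=1$, then $R=\emptyset$ and $Y=X$, so the left side is at most $2\sigma\le c^*(G)+\sigma$. If $m\ge2$, take the cyclic order of an optimal tour. Then~\eqref{eq:final} follows from Lemma~\ref{lem:greedy} and~\eqref{eq:sigma}. Lemma~\ref{lem:hk} now gives the stated bound.

By Lemma~\ref{lem:islands}, there are $(m-1)!\le\nu!$ cyclic orders. Each requires at most $n$ applications of Lemma~\ref{lem:path} and one minimum branching, and so takes polynomial time.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:beta}}]
Whether two cities are $\theta$-linked is a connectivity test, so the new marking can be computed in polynomial time. We have to bound the number of islands and the weight of the forest.

Let $(u,v)$ be an edge of $G$ whose route consists of $\beta$-harmless edges. Cut the route at its cities. A piece that contains an edge of type~(ii) consists of this edge alone. Every other piece consists of edges of type~(i), so its ends have $\rt$-distance at most $1+\beta$ times its length. In both cases the ends of the piece are $(1+\beta)c(u,v)$-linked. Hence so are $u$ and $v$, and $(u,v)$ is plain. The route of each marked edge of $G$ thus contains an edge that is not $\beta$-harmless. As for Lemma~\ref{lem:islands}, there are at most $\nu_\beta+1$ islands, which gives the runtime.

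For $\theta\ge0$, being $\theta$-linked is an equivalence relation on~$V$. Let $n_\theta$ be the number of its classes that miss~$Y$. Kruskal's algorithm, run with $Y$ contracted to one vertex, picks exactly $n_\theta$ edges of $\rt$-weight greater than~$\theta$. The minimum forest therefore has weight $\int_0^\infty n_\theta\,d\theta$. Let $B'$ be a minimum $Y$-branching of plain edges. Each of the $n_\theta$ classes is entered by an edge $e$ of $B'$, and different classes are entered by different edges. The ends of $e$ are $(1+\beta)c(e)$-linked but not $\theta$-linked, so $(1+\beta)c(e)>\theta$. Consequently,
\[
\int_0^\infty n_\theta\,d\theta\le\int_0^\infty\bigl|\{e\in B':(1+\beta)c(e)>\theta\}\bigr|\,d\theta=(1+\beta)\,b(Y).
\]
The $\rt$-weight of the forest is the cost of traversing it in both directions, and the forest attaches all cities to~$Y$. Inequality~\eqref{eq:final} holds for the new marking as well, and $b(Y)\le b(X)\le\sigma\le c^*(G)$. The best tour thus costs at most
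\[
c(\W)+c(R)+(1+\beta)b(Y)\le c^*(G)+\sigma+(\beta-1)b(Y)\le(1+\beta)\,c^*(G).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:compare}}]
(a) A one-way edge $(a,b)$ of $N$ satisfies $c(b,a)>\ell(a,b)\ge c(a,b)$. Hence a vertex cover of the asymmetric pairs meets every one-way cycle.

(b) A cycle that avoids the $f$ vertices lies in one strongly connected component of the rest, so it has no one-way edge.

In the remaining parts all vertices are cities and all edges have length~1. Let $L$ be the path $v_1,\dots,v_n$ with edges in both directions.

(c) Add the edge $(v_n,v_1)$ to $L$. It is the only one-way edge. For $1\le i\le n/2-1$, the distance from $v_i$ to $v_{i+n/2+1}$ is $n/2+1$, and the distance back is $n/2-1$. These asymmetric pairs are disjoint.

(d) Let $N$ be a directed cycle. All its edges are one-way, so $\nu=1$ and $z\ge\lfloor n/2\rfloor$. They are the only edges of $G$ of cost~1, and all other edges cost more. A minimum spanning arborescence therefore consists of $n-1$ of them.

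(e) Add the edges $(v_{3i},v_{3i-2})$ for $1\le i\le n/3$ to $L$. They are one-way and lie on disjoint triangles, so $\nu\ge n/3$. Any two cities are 2-linked along $L$, so $\nu_1=0$. Orienting $L$ away from any root gives a spanning arborescence of the minimum cost $n-1$ without one-way edges.
\end{proof}

\end{document}
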